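# Optimal Regret Guarantees for Minimum Bayes Risk Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum Bayes Risk (MBR) decoding returns the candidate that agrees best with $n$ references sampled from a model. Ichihara et al. (2025) gave a high-probability bound on its regret and left the tightness of that bound open. We show that the bound needs an extra term for candidate coverage. With this term, we replace its sampling error $3\sqrt{\log(1/\delta)/n}+36\sqrt{d\log d}/n$ by $z_\delta/\sqrt n+O(n^{-5/8})$, where $z_\delta$ is the upper $\delta$-quantile of the standard normal law. The result is uniform in the embedding dimension $d$. It holds for $\delta\le10^{-4}$, and for $\delta\le0.02$ with cosine utilities. No decoder can improve the constant $z_\delta$. We also determine the asymptotic minimax expected regret for cosine utilities, jointly in the sampling error and the model error. A regularized decoder attains it, and MBR decoding is worse by a factor of exactly two.

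## 1 Introduction

MBR decoding (Kumar and Byrne, 2004) selects an output by its average utility against references drawn from a text generation model. In experiments, its quality improves with the number of samples (Eikema and Aziz, 2022; Freitag et al., 2022). To explain this, Ichihara et al. (2025, Theorem 1) consider utilities that are inner products of embeddings of dimension $d\ge4$. They state that, with probability at least $1-\delta$,

$$\mathrm{Regret}_n\le3\sqrt{\frac1n\log\frac1\delta}+\frac{36}{n}\sqrt{d\log d}+2\,\mathrm{WD},\tag{1}$$

where WD is a Wasserstein distance between the human and model distributions. They ask for lower bounds.

The derivation of Eq. (1) treats the optimal output as one of the candidates. When the candidates are sampled, this can fail, and so can Eq. (1). We repair it with a coverage term $\mathrm{Gap}_n$, which vanishes if the model gives the optimal output probability at least $(\log n)/n$. We then find the best possible form of the repaired bound.

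> **Theorem (Optimal Regret; Informal).** For small $\delta$, with probability at least $1-\delta$, MBR decoding has regret at most $\mathrm{Gap}_n+2\,\mathrm{WD}+(z_\delta+o(1))/\sqrt n$, uniformly over all instances. No decoder does better, even with two hypotheses.

At high confidence, therefore, choosing from the whole language space is asymptotically no harder than choosing between two sentences. Theorems 1 and 2 make this precise, and they allow asymmetric utilities.

Expected regret behaves differently. Theorem 3 gives a finite-sample bound for a regularized decoder, with half the leading constant of the bound for MBR decoding. Theorem 4 shows that, for cosine utilities, both constants are exact and the smaller one is minimax optimal. Earlier work is discussed in Appendix A.

## 2 Background and Notations

The input is fixed, the hypothesis space $\mathcal Y$ is finite, and the utility is a function $u:\mathcal Y\times\mathcal Y\to[0,1]$. For a distribution $P$ on $\mathcal Y$, put $u_P(y)=\sum_{y'}u(y,y')P(y')$. We write $u_h$ and $u_m$ when $P$ is $P_{\rm human}$ and $P_{\rm model}$, and $y^*$ is a maximizer of $u_h$. The standard normal upper tail is $\bar\Phi$, and $\bar\Phi(z_\delta)=\delta$. Standard basis vectors are denoted by $e_j$.

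### 2.1 MBR Decoding

Let $Y_1,\dots,Y_n$, with $n\ge2$, be independent samples from $P_{\rm model}$. Let $\mathcal H\subseteq\mathcal Y$ be any candidate set containing them; usually it consists of the samples alone. MBR decoding returns

$$\hat y\in\arg\max_{y\in\mathcal H}\widehat u_m(y),\qquad\widehat u_m(y)=\frac1n\sum_{i=1}^nu(y,Y_i).$$

In our lower bounds, a *decoder* is any randomized rule that knows $\mathcal Y$ and $u$, observes the samples, and may return any element of $\mathcal Y$.

### 2.2 Regularized MBR Decoding

Let $\alpha(y)$ be the embedding of $y$ (Assumption 1 below), and let $\gamma>0$. Regularized MBR decoding finds a probability vector $q$ on $\mathcal H$ maximizing the concave function

$$\sum_yq(y)\widehat u_m(y)-\frac\gamma2\Big\|\sum_yq(y)\alpha(y)\Big\|^2,\tag{2}$$

and returns $\tilde y\sim q$. If $u(y,y')=\langle\alpha(y),\alpha(y')\rangle$, the squared norm equals $\sum_{y,y'}q(y)q(y')u(y,y')$. With the samples as candidates, this decoder then needs only the utility matrix that MBR decoding already computes.

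## 3 Analysis of MBR Decoding

### 3.1 Problem Setting

The regret of an output $y$ is $\mathrm{Regret}_n(y)=u_h(y^*)-u_h(y)$, and $\mathrm{Regret}_n$ means $\mathrm{Regret}_n(\hat y)$. The proof of Eq. (1) uses $\widehat u_m(y^*)\le\widehat u_m(\hat y)$, which is not guaranteed if $y^*\notin\mathcal H$.

**Observation 1 (Coverage Is Necessary).** *Let $\mathcal Y\subset\mathbb R^4$ consist of $e_1,\dots,e_4$ and $\frac12(1,1,1,1)$, with the inner product as utility. Let $P_{\rm human}=P_{\rm model}$ be uniform on the $e_j$, and let $\mathcal H$ be the sample. Then $\mathrm{Regret}_n=1/4$ for every $n$.*

Indeed, $u_h(e_j)=1/4$ and $u_h(y^*)=1/2$. With the 0–1 cost, the right side of Eq. (1) tends to zero, so Eq. (1) fails here.

We therefore set $p_n=(\log n)/n$ and define

$$\mathrm{Gap}_n=\min\big\{t\ge0:\ P_{\rm model}\{y:u_h(y)\ge u_h(y^*)-t\}\ge p_n\big\}.$$

This term is small when the nearly optimal outputs together have probability at least $p_n$. If $y^*\in\mathcal H$ always, for example if $\mathcal H=\mathcal Y$, then **all our upper bounds hold with $\mathrm{Gap}_n$ deleted** (Appendix C).

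### 3.2 The Analysis of $\mathrm{Regret}_n$

**Assumption 1 (Bilinear Utility).** For some $d$, there are maps $\alpha,\beta:\mathcal Y\to\mathbb R^d$ and $f_1,f_2:\mathcal Y\to\mathbb R$ with

$$u(y,y')=f_1(y)+f_2(y')+\langle\alpha(y),\beta(y')\rangle.$$

The sets $\alpha(\mathcal Y)$ and $\beta(\mathcal Y)$ have diameter at most $\sqrt2$, and $\|\alpha(y)\|\le R\le1$ for all $y$.

This covers both the inner product assumption and the kernel assumption of Ichihara et al. In those cases $\alpha=\beta$, $\|\alpha(y)\|^2=u(y,y)\le1$, and $\|\alpha(y)-\alpha(y')\|^2\le2$ because $u\ge0$. It also allows asymmetry and a reference-free quality score $f_1$.

A *cosine utility* is $u(y,y')=\frac12(1+\langle\varphi(y),\varphi(y')\rangle)$ with unit vectors $\varphi(y)$. It is the inner product of the embeddings $(1,\varphi(y))/\sqrt2$, so it lies in the class studied by Ichihara et al. For cosine utilities we take $\alpha=\beta=\varphi/\sqrt2$ and $R=1/\sqrt2$.

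Let $\mu_h$, $\mu_m$ and $\hat\mu$ be the means of $\beta$ under $P_{\rm human}$, $P_{\rm model}$ and the sample. Let $\sigma^2>0$ be an upper bound on $\mathbb E\|\beta(Y_1)-\mu_m\|^2$. One can always take $\sigma^2=1$, and $\sigma^2=1/2$ for cosine utilities.

**Analysis of the candidates.** A good sampled candidate depends on the references. The next lemma removes this dependence at the cost of one sample.

**Lemma 1 (Independent Comparator).** *The sample can be constructed jointly with a second i.i.d. sample $Y'_1,\dots,Y'_n$ from $P_{\rm model}$ and a random hypothesis $y^\circ$ so that:*

1. *$y^\circ$ is independent of $(Y_i')$, and $u_h(y^\circ)\ge u_h(y^*)-\mathrm{Gap}_n$;*
2. *the two samples differ in at most one position;*
3. *$y^\circ\in\mathcal H$ with probability at least $1-1/n$.*

The proof is in Appendix C.

**Analysis of $u_m$ and $\widehat u_m$.** For a fixed $y^\circ\in\mathcal Y$, define

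$$Z=\max_{y\in\mathcal Y}\big[(\widehat u_m-u_m)(y)-(\widehat u_m-u_m)(y^\circ)\big]=\max_{y\in\mathcal Y}\langle\alpha(y)-\alpha(y^\circ),\hat\mu-\mu_m\rangle.$$

**Lemma 2 (One-Sided Normal Tail).** *Under Assumption 1, let $z\ge3.7$, or $z\ge2$ for a cosine utility. For an absolute constant $C_0$,*

$$\Pr\big(\sqrt n\,Z>z+n^{-1/8}\big)\le\bar\Phi(z)+C_0n^{-1/8}.$$

The proof is in Appendix D. The estimate $Z\le\sqrt2\|\hat\mu-\mu_m\|$ cannot give this lemma, since it leads to $2\bar\Phi(z)$ even with two hypotheses. Our proof uses two consequences of bounded diameter. If one direction carries almost the largest possible variance, little variance remains in the others. Also, the candidates cannot extend far from $y^\circ$ in two opposite directions.

**Analysis of $u_h$ and $u_m$.** Here we follow Ichihara et al.

**Assumption 2 (Smoothness).** A cost function $C$ satisfies $|u(y,y')-u(y,y'')|\le C(y',y'')$ for all $y,y',y''$.

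The 0–1 cost always qualifies. Let WD be the least expected cost over all couplings of $P_{\rm human}$ and $P_{\rm model}$. Averaging the assumption over an optimal coupling gives their estimate

$$|u_h(y)-u_m(y)|\le\mathrm{WD}\quad\text{for all }y.\tag{3}$$

**Upper bound of $\mathrm{Regret}_n$.** These three ingredients give the main result.

**Theorem 1 (Optimal Regret Bound for MBR Decoding).** *Under Assumptions 1 and 2, let $0<\delta\le10^{-4}$, or $0<\delta\le0.02$ for a cosine utility. For every $n\ge2$, with probability at least $1-\delta$,*

$$\mathrm{Regret}_n\le\mathrm{Gap}_n+2\,\mathrm{WD}+\frac{z_\delta}{\sqrt n}+\frac{C_\delta}{n^{5/8}},$$

*where $C_\delta$ depends only on $\delta$.*

The proof is in Appendix E. The space $\mathcal Y$, the dimension, the utility and both distributions may all vary with $n$.

For comparison, the standard bounded-differences argument gives, for every $\delta\in(0,1)$ and with probability at least $1-\delta-1/n$,

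$$\mathrm{Regret}_n\le\mathrm{Gap}_n+2\,\mathrm{WD}+\frac{R\sigma+\sqrt{2\log(1/\delta)}}{\sqrt n}+\frac2n.\tag{4}$$

The coefficients of $n^{-1/2}$ compare as follows.

| Setting | Eq. (1) | Eq. (4) | Theorem 1 |
|---|---|---|---|
| Inner product utility, $\delta=10^{-4}$ | 9.10 | 5.29 | 3.72 |
| Cosine utility, $\delta=0.01$ | 6.44 | 3.53 | 2.33 |

### 3.3 Lower Bound of $\mathrm{Regret}_n$

**Theorem 2 (Lower Bound for All Decoders).** *Fix $z>0$ and $w\in[0,1/2)$. For all large $n$, there are two instances with the same two hypotheses, the same cosine utility, $\mathrm{Gap}_n=0$ and $\mathrm{WD}=w$, for which the following holds. On at least one of them, the output $y$ of any given decoder satisfies*

$$\Pr\big(\mathrm{Regret}_n(y)\ge2\,\mathrm{WD}+z/\sqrt n\big)\ge\bar\Phi(z)-o(1),$$

*where the $o(1)$ term does not depend on the decoder.*

The proof is in Appendix E. Taking $z<z_\delta$ shows that no decoder can lower either the constant $z_\delta$ or the coefficient of WD in Theorem 1.

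## 4 Analysis of Regularized MBR Decoding

We now turn to expected regret, averaged over the sample and over the randomness of the decoder. The analysis rests on a deterministic inequality.

**Lemma 3 (Regret for a Fixed Sample).** *Under Assumption 1, let $P$ be any distribution on $\mathcal Y$ and put $\eta=\hat\mu-\mathbb E_P\beta$. If $q$ maximizes Eq. (2), then for every $y^\circ\in\mathcal H$,*

$$u_P(y^\circ)-\sum_yq(y)u_P(y)\le\frac{\|\gamma\alpha(y^\circ)-\eta\|^2}{4\gamma}.$$

**Theorem 3 (Expected Regret Bounds).** *Under Assumption 1, suppose $\|\mu_h-\mu_m\|\le\varepsilon$, and put*

$$B=\frac R2\Big(\varepsilon+\sqrt{\varepsilon^2+\sigma^2/n}\Big).$$

*For every $n\ge2$, with $\gamma=\sqrt{\varepsilon^2+\sigma^2/n}\,/R$,*

$$\mathbb E\,\mathrm{Regret}_n(\tilde y)\le\mathrm{Gap}_n+B+\frac2n,\qquad\mathbb E\,\mathrm{Regret}_n(\hat y)\le\mathrm{Gap}_n+2B+\frac3n.$$

*If $\varepsilon$ is unknown, then under Assumption 2 the choice $\gamma=\sigma/(R\sqrt n)$ gives*

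$$\mathbb E\,\mathrm{Regret}_n(\tilde y)\le\mathrm{Gap}_n+2\,\mathrm{WD}+\frac{R\sigma}{2\sqrt n}+\frac2n.$$

The proofs are in Appendix F. In particular, $\gamma=n^{-1/2}$ always gives a sampling error of at most $1/(2\sqrt n)+2/n$. The corresponding term in Corollary 1 of Ichihara et al. has order $\sqrt{(\log n)/n}$ after optimizing over $\delta$.

## 5 Performance Comparison

To rank the two decoders we need lower bounds as well. We consider the regime where model error and sampling error have the same order. For $\kappa\ge0$, let $\mathcal C_n(\kappa)$ consist of all instances, in any dimension, that have a cosine utility, $\mathrm{Gap}_n=0$, and

$$\|\mathbb E_{P_{\rm human}}\varphi-\mathbb E_{P_{\rm model}}\varphi\|\le\kappa/\sqrt n.$$

**Theorem 4 (Exact Minimax Expected Regret).** *For every $\kappa\ge0$,*

$$\lim_{n\to\infty}\sqrt n\,\inf_{\text{decoders}}\ \sup_{\mathcal C_n(\kappa)}\mathbb E\,\mathrm{Regret}_n(y)=\frac{\kappa+\sqrt{1+\kappa^2}}4,$$

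*where $y$ is the output of the decoder. Regularized MBR decoding attains this limit. For MBR decoding,*

$$\lim_{n\to\infty}\sqrt n\,\sup_{\mathcal C_n(\kappa)}\mathbb E\,\mathrm{Regret}_n(\hat y)=\frac{\kappa+\sqrt{1+\kappa^2}}2.$$

The proof is in Appendix G. The ratio is two for every $\kappa$, including the case of a perfect model. MBR decoding suffers when many poor candidates are available to match the noise in the references. The instances that are hard for all decoders use a random spherical code, slightly too large to be decoded from $n$ samples.

## 6 Conclusions

Once coverage is accounted for, the optimal high-probability bound has sampling error $z_\delta/\sqrt n$ for small $\delta$, and MBR decoding attains it. For expected regret with cosine utilities, MBR decoding is asymptotically twice as bad as the optimum in the worst case. A quadratic penalty followed by sampling removes this factor.

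## 7 Limitations

**Assumptions.** Learned metrics such as COMET need not satisfy Assumption 1. Our lower bounds do not cover decoders that also read the model's probabilities.

**Aspects not considered.** We do not compute $C_\delta$, and Eq. (4) may be the better bound for small $n$. The thresholds $10^{-4}$ and $0.02$ are not optimized. Some threshold is necessary, since the construction in Appendix G.3 with $\kappa=0$ violates the bound of Theorem 1 when $z_\delta<1/2$.

Theorem 4 is exact for cosine utilities. For all utilities satisfying Assumption 1, with a perfect model and $\mathrm{Gap}_n=0$, we only place the minimax constant for expected regret between $1/4$ and $1/2$. All comparisons concern the worst case, and we report no experiments.

## A Related Works

**Analysis of MBR decoding.** The setting and Eq. (3) are due to Ichihara et al. (2025). Kamigaito et al. (2025) study the estimation error through bias and diversity. Jinnai et al. (2024) use a pairwise similarity penalty, related to the one in Eq. (2), to select diverse sets of outputs.

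**Concentration.** The argument behind Eq. (4) is standard for kernel mean embeddings (Tolstikhin et al., 2017), and Wolfer and Alquier (2022) give variance-sensitive bounds. These works control a norm. Bakirov (1995) and Székely and Bakirov (2003) study extremal tails of Gaussian norms. We use the first of these results, together with Lindeberg's replacement method, in proving the one-sided Lemma 2.

**Stochastic linear optimization.** Under Assumption 1, MBR decoding is sample average approximation of a linear objective. The closest work is Yang and Yuan (2026). They obtain exact local minimax constants in fixed dimension through a Bayes representation, of the kind also used in Appendix G.2. For the global minimax regret in a Gaussian model, their Proposition 2.1 gives bounds in terms of Gaussian width, with constants $1-1/\sqrt2$ and $2$. Theorem 4 gives an exact global constant over all dimensions and includes model error.

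Quadratic regularization is a classical tool here (Shalev-Shwartz et al., 2009). Converting the optimal online bound (Abernethy et al., 2008) to a batch bound gives $1/(2\sqrt n)$ for cosine utilities and a perfect model, which is twice the value in Theorem 4. Randomization is known to reduce minimax regret in treatment choice (Manski, 2007), and regularized selection improves on Best-of-$N$ (Huang et al., 2025).

**Random codes.** Our lower bound uses random spherical codes (Shannon, 1959). It is known that such a code, above capacity, is as hard to estimate as a Gaussian vector (see Merhav et al., 2010). Lemma 8 proves the variant we need, in which the output is restricted to a finite set.

## B Useful Lemmas

Throughout, $g,g_1,g_2,\dots$ are independent standard normal variables. For nonnegative vectors, sorted in decreasing order and padded with zeros, $a\prec_wb$ means that each partial sum of $a$ is at most the corresponding partial sum of $b$.

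**Lemma 4 (Bakirov, 1995; Roosta-Khorasani and Székely, 2015, Corollary 2).** *If $a\prec_wb$ and $t>2\sum_jb_j$, then $\Pr(\sum_ja_jg_j^2>t)\le\Pr(\sum_jb_jg_j^2>t)$.*

The function $e^{y^2/2}\bar\Phi(y)=(2\pi)^{-1/2}\int_0^\infty e^{-yt-t^2/2}dt$ is decreasing. Hence

$$\bar\Phi(y)\le\bar\Phi(z)\,e^{-(y^2-z^2)/2}\qquad(y\ge z\ge0).\tag{5}$$

If $c$ is uniform on the unit sphere of $\mathbb R^k$, $k\ge2$, and $v$ is a unit vector, then for $\rho\in(0,1)$,

$$\Pr(|\langle c,v\rangle|\ge\rho)\le(1-\rho^2)^{(k-1)/2}.\tag{6}$$

To see this, write the probability as $\int_0^{\arccos\rho}\sin^{k-2}t\,dt\big/\int_0^{\pi/2}\sin^{k-2}t\,dt$. In the numerator, substitute $\sin t=\sqrt{1-\rho^2}\sin t'$ and use $\cos t\ge\cos t'$.

## C Proof of Lemma 1

Let $T=\{y:u_h(y)\ge u_h(y^*)-\mathrm{Gap}_n\}$, so that $P_{\rm model}(T)\ge p_n$. Draw $(Y'_i)$ and, independently, $y^\circ\sim P_{\rm model}(\cdot\mid T)$. Form $(Y_i)$ by replacing the first $Y'_i$ in $T$, if there is one, by $y^\circ$.

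Given which positions lie in $T$, the entries are independent with laws $P_{\rm model}(\cdot\mid T)$ or $P_{\rm model}(\cdot\mid T^c)$. This holds both before and after the replacement, so $(Y_i)$ is i.i.d. from $P_{\rm model}$. The probability that no replacement occurs is at most $(1-p_n)^n\le1/n$. ∎

If $y^*\in\mathcal H$ always, take $y^\circ=y^*$ and $Y'_i=Y_i$ instead. This removes $\mathrm{Gap}_n$ from all the upper bounds.

## D Proof of Lemma 2

Put $X_i=\sqrt2\beta(Y_i)$ and $\xi_n=n^{-1/2}\sum_i(X_i-\mathbb EX_i)$. Define

$$V=\{(\alpha(y)-\alpha(y^\circ))/\sqrt2:y\in\mathcal Y\},\qquad h(\xi)=\max_{w\in V}\langle w,\xi\rangle.$$

Then $\sqrt nZ=h(\xi_n)$. The set $V$ contains $0$ and has diameter at most $1$, and the support of $X_1$ has diameter at most $2$.

Let $\Sigma$ be the covariance of $X_1$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let $G\sim N(0,\Sigma)$. We may assume $\lambda_1>0$, since otherwise $Z=0$. For cosine utilities, $\|X_1\|=1$ and so $\operatorname{tr}\Sigma\le1$.

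We treat the two cases together, with the following constants.

| | $z_0$ | $\theta_0$ | $\theta$ | $r_0$ | $K$ | $R$ |
|---|---|---|---|---|---|---|
| General | 3.7 | 0.62 | 1 | 1.5 | 4 | 1 |
| Cosine | 2 | 0.78 | 1.9 | 0.8 | 1 | $1/\sqrt2$ |

Using $2\bar\Phi(3.7)>2.15\cdot10^{-4}$ and $2\bar\Phi(2)>0.045$, one checks that both rows satisfy

$$\begin{gathered}e^{-\theta_0z_0^2}\le2\bar\Phi(z_0),\qquad(\theta-\theta_0)r_0^2\ge\log2,\qquad z_0\ge2.3r_0,\\z_0^2-r_0^2\ge2,\qquad(\theta-\theta_0)z_0^2(z_0-r_0)^2\ge5.\end{gathered}\tag{7}$$

### D.1 The Spectrum of $\Sigma$

**Lemma 5.** *For every $k$, $\sum_{j\le k}\lambda_j\le2k/(k+1)$. Moreover, $\sum_{j\ge2}\lambda_j\le K(1-\lambda_1)$.*

*Proof.* Let $\bar X_i=X_i-\mathbb EX_i$ and $s=\operatorname{tr}\Sigma$. The variable

$$D=\tfrac12\|X_1-X_2\|^2=\tfrac12\|\bar X_1\|^2+\tfrac12\|\bar X_2\|^2-\langle\bar X_1,\bar X_2\rangle$$

lies in $[0,2]$ and has mean $s$. Its last term is uncorrelated with the other two. Therefore

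$$\sum_j\lambda_j^2=\mathbb E\langle\bar X_1,\bar X_2\rangle^2\le\operatorname{Var}D\le s(2-s).$$

Let $s_k=\sum_{j\le k}\lambda_j$. If $s_k\ge1$, then $s_k^2/k\le s(2-s)\le s_k(2-s_k)$, which gives the first claim. If $s_k<1$, that claim is immediate.

For cosine utilities, the second claim is just $\operatorname{tr}\Sigma\le1$. In general, write $X_1=(T,W)$, where $T$ is the coordinate along a top eigenvector. Take support points that maximize and minimize $T$, and translate so that they are $(a,w)$ and $(-a,-w)$, with $a>0$. The diameter bound gives

$$\|W\pm w\|^2\le4-(T\pm a)^2.$$

Put $t=T/a\in[-1,1]$ and average these inequalities with weights $(1\pm t)/2$. By convexity,

$$\|W+tw\|^2\le4-3T^2-a^2\le4(1-T^2).$$

Since $T$ and $W$ are uncorrelated,

$$\sum_{j\ge2}\lambda_j=\operatorname{tr}\operatorname{Cov}W\le\operatorname{tr}\operatorname{Cov}(W+tw)\le4(1-\mathbb ET^2)\le4(1-\lambda_1).\qquad∎$$

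### D.2 A One-Dimensional Estimate

For $b\in[0,1]$, define the positively homogeneous, convex, 1-Lipschitz function

$$F_b(x,r)=\max_{-b\le p\le1-b}\big(px+\sqrt{1-p^2}\,|r|\big).$$

**Lemma 6.** *For $z\ge z_0$, $r\ge0$ and $b\in[0,1]$,*

$$\text{(i)}\ \ \Pr(g^2+r^2>z^2)\le2\bar\Phi(z)e^{\theta_0r^2},\qquad\text{(ii)}\ \ \Pr(F_b(g,r)>z)\le\bar\Phi(z)e^{\theta r^2}.$$

*Proof.* (i) The density of $g^2$ is log-convex, and hence so is $S(t)=\Pr(g^2>t)$. Since $S(0)=1$, the ratio $-\log S(t)/t$ is nonincreasing. By Eq. (7), it is at most $\theta_0$ at $t=z^2$. For $r\le z$, log-convexity now gives

$$S(z^2-r^2)\le S(z^2)^{1-r^2/z^2}\le S(z^2)e^{\theta_0r^2}.$$

For $r>z$, the claimed bound exceeds one.

(ii) We have $F_b(x,r)\le\sqrt{x^2+r^2}$. For $r\ge r_0$, the claim therefore follows from (i), because $e^{(\theta-\theta_0)r^2}\ge2$.

Let $r<r_0$. The function $F_b(\cdot,r)$ is convex and equals $r<z$ at zero. The event thus has the form $\{g>1/p_+\}\cup\{g<-1/p_-\}$, where $p_\pm\ge0$ and $1/0=\infty$. Put

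$$a_0=\frac1{\sqrt{z^2-r^2}},\qquad a_1=\frac r{z(z-r)}.$$

The bound $F_b\le\sqrt{x^2+r^2}$ gives $p_\pm\le a_0$. Also, $F_b\le(1-b)x+r$ for $x\ge0$, and $F_b\le b|x|+r$ for $x\le0$. Hence

$$p_++p_-\le\frac1{z-r}=\frac1z+a_1\le a_0+a_1.$$

By Eq. (7), $a_1\le1/(1.3z)\le a_0\le1/\sqrt2$. Thus $(p_+,p_-)\prec_w(a_0,a_1)$.

Let $\psi(p)=\bar\Phi(1/p)$, with $\psi(0)=0$. Its derivative is proportional to $p^{-2}e^{-1/(2p^2)}$, so $\psi$ is increasing and convex on $[0,1/\sqrt2]$. The probability in (ii) is therefore at most $\psi(a_0)+\psi(a_1)$.

Part (i) gives $\psi(a_0)\le\bar\Phi(z)e^{\theta_0r^2}$. If $r=0$, then $\psi(a_1)=0$. Otherwise put $y=1/a_1\ge1.3z$, so that $y^2-z^2\ge0.4y^2$. Eqs. (5) and (7) give

$$\frac{\psi(a_1)}{\bar\Phi(z)}\le e^{-y^2/5}\le\frac5{y^2}=\frac{5r^2}{z^2(z-r)^2}\le(\theta-\theta_0)r^2.$$

Finally, $e^{\theta_0r^2}+(\theta-\theta_0)r^2\le e^{\theta r^2}$. ∎

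### D.3 A Gaussian Envelope

Call $E:\mathbb R^d\to\mathbb R$ an *envelope* if $E\ge h$ and

$$E(\xi)=F(\langle v,\xi\rangle,\|\xi_\perp\|)$$

for some unit vector $v$ and some 2-Lipschitz $F:\mathbb R^2\to\mathbb R$. Here $\xi_\perp$ is the component of $\xi$ orthogonal to $v$. This form will permit a normal approximation that is uniform in $d$.

**Lemma 7.** *There is an envelope $E$ with $\Pr(E(G)>z)\le\bar\Phi(z)$ for all $z\ge z_0$.*

*Proof.* Let $x\ge0$ and $Q=\sum_{j\ge2}a_jg_j^2$ with $a_j\ge0$. Apply Lemma 6 conditionally on $Q$, at level $z\sqrt{1+x}$. Then use Eq. (5) and $\mathbb Ee^{tg^2}=(1-2t)^{-1/2}$. Whenever the factors in the relevant product are positive, this gives

$$\Pr\big(g^2+Q>(1+x)z^2\big)\le2\bar\Phi(z)\left[\frac{e^{-z_0^2x}}{\prod_j(1-2\theta_0a_j)}\right]^{1/2},\tag{8}$$

$$\Pr\big(F_b(g,\sqrt Q)>z\sqrt{1+x}\big)\le\bar\Phi(z)\left[\frac{e^{-z_0^2x}}{\prod_j(1-2\theta a_j)}\right]^{1/2}.\tag{9}$$

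The vector $G$ corresponds to $x=x_*:=1/\lambda_1-1$ and $a_j=\lambda_j/\lambda_1$. By Lemma 5, $x_*\ge0$ and $\sum_{j\ge2}a_j\le Kx_*$.

**Case 1: $x_*\le0.01$.** Let $v$ be a top unit eigenvector and $b=-\min_{w\in V}\langle v,w\rangle\in[0,1]$. Every $w\in V$ satisfies $\|w\|\le1$ and $\langle v,w\rangle\in[-b,1-b]$, so $F_b$ defines an envelope.

The bracket in Eq. (9) is at most $e^{-z_0^2x_*}/(1-2\theta Kx_*)$. The pair $(z_0^2,2\theta K)$ is $(13.69,8)$ or $(4,3.8)$. In both cases, the inequality $e^{-t}\le1-t+t^2/2$ shows that the bracket is at most one.

**Case 2: $x_*>0.01$.** We first show that

$$\Pr(\|G\|>z)\le0.99\cdot2\bar\Phi(z)\qquad\text{for all }z\ge z_0.\tag{10}$$

It suffices to reach a bracket of at most $0.98$ in Eq. (8). There are three subcases.

- *Cosine utility.* The spectrum is $\prec_w(1,0.01)/1.01$. By Lemma 4, we may use Eq. (8) with $x=a_2=0.01$. The bracket is $e^{-0.04}/0.9844<0.98$.

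- *General utility, $x_*\le0.18$.* The bracket is at most $e^{-13.69x_*}/(1-4.96x_*)$. This function is log-convex in $x_*$. Its values at $0.01$ and $0.18$ are below $0.92$ and $0.80$.

- *General utility, $x_*>0.18$.* Let $\ell=1/1.18$. By Lemma 5, the spectrum is $\prec_w(\ell,\frac43-\ell,\frac16,\frac16,\frac16,\frac16)$. This vector has sum $2$ and $z^2>4$, so Lemma 4 applies. We may use Eq. (8) with $x=0.18$, $a_2=43/75$ and $a_3=\dots=a_6=59/300$. The bracket is at most $0.086/(0.289\cdot0.756^4)<0.92$.

This proves Eq. (10). Now take

$$E(\xi)=\min\Big\{\|\xi\|,\ \frac{R\|\xi\|-\langle\alpha(y^\circ),\xi\rangle}{\sqrt2}\Big\}.$$

This is an envelope, with $v$ parallel to $\alpha(y^\circ)$ (or arbitrary if $\alpha(y^\circ)=0$). Both $E(\xi)$ and $E(-\xi)$ are at most $\|\xi\|$, and one of them is at most $R\|\xi\|/\sqrt2$.

Put $z'=\sqrt2z/R$, so that $z'^2-z^2\ge12$ in both rows of the table. The symmetry of $G$ and Eqs. (10) and (5) give

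$$\Pr(E(G)>z)\le\tfrac12\Pr(\|G\|>z)+\tfrac12\Pr(\|G\|>z')\le0.99(1+e^{-6})\bar\Phi(z)\le\bar\Phi(z).\qquad∎$$

### D.4 Normal Approximation

Take the envelope from Lemma 7, and let $\zeta\in(0,1]$. All implied constants below are absolute.

Convolve the indicator of $\{F>z+\zeta/2\}\subset\mathbb R^2$ with a fixed smooth probability density, scaled to be supported in the disc of radius $\zeta/8$. The resulting function $\chi$ takes values in $[0,1]$. It equals one where $F>z+3\zeta/4$ and zero where $F\le z+\zeta/4$. Its derivatives of order $j\le3$ are $O(\zeta^{-j})$.

Put $N(\xi)=(\|\xi_\perp\|^2+\zeta^2/64)^{1/2}$ and $f(\xi)=\chi(\langle v,\xi\rangle,N(\xi))$. Replacing $\|\xi_\perp\|$ by $N(\xi)$ changes $F$ by at most $\zeta/4$. Hence

$$\mathbb I\{E>z+\zeta\}\le f\le\mathbb I\{E>z\}.$$

Along any unit direction, the $j$th derivative of $N$ is $O(\zeta^{1-j})$ for $j=1,2,3$. By the chain rule, the third directional derivatives of $f$ are $O(\zeta^{-3})$.

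Replace the centered vectors $X_i-\mathbb EX_i$ in $\xi_n$, one at a time, by independent copies of $G$. In each Taylor expansion, the terms of order at most two have equal expectations. Since $\|X_i-\mathbb EX_i\|\le2$ and $\mathbb E\|G\|^4\le3(\operatorname{tr}\Sigma)^2\le12$, each replacement changes the expectation of $f$ by $O(\zeta^{-3}n^{-3/2})$. Therefore

$$\Pr(h(\xi_n)>z+\zeta)\le\mathbb Ef(\xi_n)\le\bar\Phi(z)+O(\zeta^{-3}n^{-1/2}).$$

Taking $\zeta=n^{-1/8}$ proves Lemma 2. ∎

## E Proofs of Theorems 1 and 2

**Theorem 1.** Use Lemma 1, and let $Z'$ be the value of $Z$ computed from $(Y'_i)$. Changing one sample changes $Z$ by at most $2/n$. If $y^\circ\in\mathcal H$, then $\widehat u_m(\hat y)\ge\widehat u_m(y^\circ)$, so $u_m(y^\circ)-u_m(\hat y)\le Z$. Together with Eq. (3), this gives, with probability at least $1-1/n$,

$$\mathrm{Regret}_n\le\mathrm{Gap}_n+2\,\mathrm{WD}+Z'+2/n.\tag{11}$$

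Put $\delta'=\delta-(C_0+1)n^{-1/8}$, and suppose first that $\delta'\ge\delta/2$. Since $\bar\Phi(3.7)>10^{-4}$ and $\bar\Phi(2)>0.02$, Lemma 2 applies at $z=z_{\delta'}$, conditionally on $y^\circ$. With probability at least $1-\delta$, both Eq. (11) and $\sqrt nZ'\le z_{\delta'}+n^{-1/8}$ hold. The map $t\mapsto z_t$ is Lipschitz on $[\delta/2,\delta]$, which proves the bound for these $n$.

Only finitely many $n$ have $\delta'<\delta/2$. Enlarging $C_\delta$ covers them, because the regret is at most one. ∎

**Eq. (4).** Conditionally on $y^\circ$, we have $\mathbb EZ'\le R\,\mathbb E\|\hat\mu-\mu_m\|\le R\sigma/\sqrt n$. McDiarmid's inequality with differences $2/n$ gives $\Pr(Z'>\mathbb EZ'+t)\le e^{-nt^2/2}$. Now apply Eq. (11). ∎

**Theorem 2.** Let $\mathcal Y=\{+1,-1\}$ and $\varphi(y)=y$, so that $u(y,y')=\mathbb I\{y=y'\}$. Use the 0–1 cost. For $s\in\{+1,-1\}$, define instance $s$ by

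$$P_{\rm model}(s)=\frac12+\frac z{2\sqrt n},\qquad P_{\rm human}(s)=P_{\rm model}(s)+w.$$

For large $n$, these are valid distributions with $\mathrm{WD}=w$ and $\mathrm{Gap}_n=0$. The output $-s$ has regret $2w+z/\sqrt n$.

Majority vote is the likelihood ratio test, so it minimizes the error probability averaged over $s$. By the central limit theorem, its error probability tends to $\bar\Phi(z)$. ∎

## F Proofs of Lemma 3 and Theorem 3

**Lemma 3.** Put $a=\alpha(y^\circ)$ and $m=\sum_yq(y)\alpha(y)$. The derivative of Eq. (2) at $q$, in the direction of the point mass at $y^\circ$, is nonpositive. Thus

$$\widehat u_m(y^\circ)-\sum_yq(y)\widehat u_m(y)\le\gamma\langle m,a-m\rangle.$$

By Assumption 1, $\widehat u_m(y)-u_P(y)-\langle\alpha(y),\eta\rangle$ does not depend on $y$. Consequently,

$$u_P(y^\circ)-\sum_yq(y)u_P(y)\le\frac1\gamma\langle\gamma a-\gamma m,\ \gamma m-\eta\rangle\le\frac{\|\gamma a-\eta\|^2}{4\gamma}.$$

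The last step uses $4\langle v,w\rangle\le\|v+w\|^2$. ∎

**Theorem 3.** Take $y^\circ$ from Lemma 1. Put $a=\alpha(y^\circ)$, $\eta=\hat\mu-\mu_h$ and $s^2=\varepsilon^2+\sigma^2/n$. The mean of $\beta$ over $(Y_i')$ is independent of $a$, has expectation $\mu_m$, and lies within $\sqrt2/n$ of $\hat\mu$. Hence

$$\mathbb E\|\eta\|^2\le s^2,\qquad-\mathbb E\langle a,\eta\rangle\le R\varepsilon+\sqrt2/n.$$

The event $y^\circ\notin\mathcal H$ contributes at most $1/n$ to the expected regret. The bound in Lemma 3 is nonnegative, so we may integrate it over the whole probability space. This gives

$$\mathbb E\,\mathrm{Regret}_n(\tilde y)\le\mathrm{Gap}_n+\frac1n+\frac{\gamma R^2}4+\frac{R\varepsilon+\sqrt2/n}2+\frac{s^2}{4\gamma}.$$

The choice $\gamma=s/R$ yields the first bound.

For MBR decoding, on the event $y^\circ\in\mathcal H$,

$$u_h(y^\circ)-u_h(\hat y)\le\langle\alpha(\hat y)-a,\eta\rangle\le R\|\eta\|-\langle a,\eta\rangle.$$

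The right side is nonnegative and has expectation at most $Rs+R\varepsilon+\sqrt2/n$. This yields the second bound.

For the third bound, repeat the first argument with $P=P_{\rm model}$ and $\varepsilon=0$, and then apply Eq. (3). ∎

## G Proof of Theorem 4

Both upper bounds follow from Theorem 3 with $R=\sigma=1/\sqrt2$ and $\varepsilon=\kappa/\sqrt{2n}$. We prove the two lower bounds.

### G.1 A Gaussian Decision Problem

Fix $t>0$ and unit vectors $c_1,\dots,c_M\in\mathbb R^k$. Let $J$ be uniform on $\{1,\dots,M\}$, and observe $X=t\sqrt k\,c_J+G$, where $G\sim N(0,I_k)$ is independent of $J$. Put

$$\mathcal A=\{c_1,\dots,c_M,\pm e_1,\dots,\pm e_k\},\qquad\mathrm{Val}(c)=\mathbb E\max_{a\in\mathcal A}\big\langle a,\mathbb E[c_J\mid X]\big\rangle.$$

**Lemma 8.** *For all $t,\zeta>0$, there are $k$ and $c_1,\dots,c_M$ with $\mathrm{Val}(c)\le t^2/(1+t^2)+\zeta$.*

*Proof.* Put $\rho=t/\sqrt{1+t^2}$ and fix $\rho<\rho_1<\rho_2<1$. Draw $M=\lceil(1-\rho_1^2)^{-k/2}\rceil$ codewords independently and uniformly on the sphere. Expectations below include this randomness, and limits are taken as $k\to\infty$.

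Let $v=X/\|X\|$, and write $c_j=s_jv+w_j$ with $w_j\perp v$. The posterior probabilities of $J$ are $\pi_j\propto\exp(t\sqrt k\|X\|s_j)$. With $A=\max_{a\in\mathcal A}|\langle a,v\rangle|$,

$$\mathbb E\,\mathrm{Val}(c)\le\mathbb E\Big[A\sum_j\pi_j|s_j|\Big]+\mathbb E\Big\|\sum_j\pi_jw_j\Big\|.\tag{12}$$

*The first term.* It equals $\mathbb E[A|s_J|]$. By the law of large numbers, $s_J\to\rho$ in probability. The codewords other than $c_J$ are independent of $v$, and $v$ is itself uniform on the sphere. Eq. (6) therefore gives

$$\Pr(A>\rho_2)\le\Pr(|s_J|>\rho_2)+(M+k)(1-\rho_2^2)^{(k-1)/2}\to0.$$

So the first term is at most $\rho\rho_2+o(1)$.

*The second term.* The joint density of $(c,X)$ depends on the codewords only through the $s_j$. Changing the sign of a single $w_j$ thus preserves both the joint law and the posterior. Cross terms vanish, and

$$\mathbb E\Big\|\sum_j\pi_jw_j\Big\|^2\le\mathbb E\sum_j\pi_j^2=\mathbb E\pi_J.$$

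Let $\nu=N(0,(1+t^2)I_k)$, and let $L_j$ be the density of $N(t\sqrt kc_j,I_k)$ with respect to $\nu$. For any fixed code,

$$\mathbb E\big[\pi_J\,\mathbb I\{L_J(X)\le M/k\}\big]=\frac1M\sum_j\int\pi_jL_j\,\mathbb I\{L_j\le M/k\}\,d\nu\le\frac1k.$$

On the other hand,

$$\frac1k\log L_J(X)=\frac12\log(1+t^2)-\frac{\|G\|^2}{2k}+\frac{\|X\|^2}{2k(1+t^2)}\ \to\ -\frac12\log(1-\rho^2)$$

in probability. This limit is smaller than $\lim\frac1k\log(M/k)=-\frac12\log(1-\rho_1^2)$. Hence $\Pr(L_J(X)>M/k)\to0$, and $\mathbb E\pi_J\to0$.

Eq. (12) now gives $\limsup\mathbb E\,\mathrm{Val}(c)\le\rho\rho_2$. Choose $\rho_2$ close to $\rho$, then $k$ large, and then a code whose value is at most the average. ∎

### G.2 The Lower Bound for All Decoders

Fix a code from Lemma 8. From now on, $k$ and $M$ are constants and $n\to\infty$. Let $\mathcal Y$ have one hypothesis for each of the $M+2k$ vectors listed in $\mathcal A$, with that vector as its embedding $\varphi$.

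For small $x\in\mathbb R^k$, let $Q_x$ give mass $p_n$ to each codeword and mass $(1-Mp_n)(1\pm kx_i)/(2k)$ to $\pm e_i$. Then

$$\mathbb E_{Q_x}\varphi=(1-Mp_n)x+p_n\sum_jc_j.$$

Instance $j$ has $P_{\rm model}=Q_{tc_j/\sqrt n}$ and $P_{\rm human}=Q_{(t+\kappa)c_j/\sqrt n}$. For large $n$, every hypothesis has model probability at least $p_n$, so these instances belong to $\mathcal C_n(\kappa)$. Comparing with the hypothesis $c_j$, every output $y$ satisfies

$$\sqrt n\,\mathrm{Regret}_n(y)\ge\frac{t+\kappa}2\big(1-\langle\varphi(y),c_j\rangle\big)-o(1).\tag{13}$$

Put $W_i=0$ if $Y_i$ is a codeword, and $W_i=\sqrt k\,\varphi(Y_i)$ otherwise. Under $Q_0$, the $W_i$ are bounded and centered, with covariance $(1-Mp_n)I_k$. The likelihood ratio of the sample in instance $j$, relative to $Q_0$, is

$$\Lambda_j=\prod_{i=1}^n\Big(1+\frac{t\sqrt k}{\sqrt n}\langle c_j,W_i\rangle\Big).$$

Expand the logarithm to second order and apply the central limit theorem and the law of large numbers. Under $Q_0$, the vector $(\Lambda_j)_j$ converges in distribution to

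$$\big(\exp(t\sqrt k\langle c_j,G\rangle-t^2k/2)\big)_j.$$

These are the likelihood ratios of the Gaussian problem in Appendix G.1. Moreover, $\mathbb E_{Q_0}\Lambda_j^2\le e^{t^2k}$, so the $\Lambda_j$ are uniformly integrable. For uniform $J$, the output $y$ of any decoder therefore satisfies

$$\mathbb E\langle\varphi(y),c_J\rangle\le\mathbb E_{Q_0}\max_{a\in\mathcal A}\frac1M\sum_j\Lambda_j\langle a,c_j\rangle\ \longrightarrow\ \mathrm{Val}(c).$$

Combine this with Eq. (13) and let $\zeta\downarrow0$. The lower limit of $\sqrt n$ times the minimax regret is at least $(t+\kappa)/(2(1+t^2))$.

Choose $t=\sqrt{1+\kappa^2}-\kappa$. Then $1+t^2=2t(t+\kappa)$, and the bound equals

$$\frac1{4t}=\frac{\kappa+\sqrt{1+\kappa^2}}4.$$

### G.3 The Lower Bound for MBR Decoding

Choose $\vartheta\in(0,\pi/2]$ with $\cos\vartheta=\kappa/\sqrt{1+\kappa^2}$, and fix $0<t<\tan(\vartheta/2)$. Choose $\zeta>0$ so small that

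$$(1-\zeta)\sin\vartheta-t\cos\vartheta>t.\tag{14}$$

Work in $\mathbb R^{k+1}$ with basis $e_0,\dots,e_k$. Let $\mathcal N$ be a finite set of unit vectors in $e_0^\perp$ such that $\max_{v\in\mathcal N}\langle v,x\rangle\ge(1-\zeta)\|x\|$ for all $x\in e_0^\perp$. The embeddings of the hypotheses are $e_0$, the vectors $\pm e_1,\dots,\pm e_k$, and the *decoys*

$$-\cos\vartheta\,e_0+\sin\vartheta\,v,\qquad v\in\mathcal N.$$

The model gives mass $t/\sqrt n$ to $e_0$ and mass $p_n$ to each decoy, and spreads the rest uniformly over $\pm e_1,\dots,\pm e_k$. The human distribution is defined in the same way, with $t+\kappa$ in place of $t$.

For large $n$, we have $y^*=e_0$ and the instance belongs to $\mathcal C_n(\kappa)$. Every decoy $y$ satisfies

$$\sqrt n\,\mathrm{Regret}_n(y)\to\tfrac12(t+\kappa)(1+\cos\vartheta).$$

All decoys are sampled with probability at least $1-|\mathcal N|/n$.

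MBR decoding maximizes $\langle\varphi(y),n^{-1/2}\sum_i\varphi(Y_i)\rangle$. The second vector converges in distribution to $te_0+G_k$, where $G_k\sim N(0,I_k/k)$ on $e_0^\perp$. In this limit:

- the hypothesis $e_0$ scores $t$;
- each $\pm e_i$ with $i\ge1$ scores at most $\|G_k\|_\infty$;
- the best decoy scores at least $(1-\zeta)\sin\vartheta\,\|G_k\|-t\cos\vartheta$.

As $k\to\infty$, we have $\|G_k\|\to1$ and $\|G_k\|_\infty\to0$ in probability. By Eq. (14), the probability that MBR decoding returns a decoy has a lower limit, as $n\to\infty$, that can be made arbitrarily close to one by taking $k$ large.

Finally, let $t\uparrow\tan(\vartheta/2)$. This gives

$$\liminf_{n\to\infty}\sqrt n\sup_{\mathcal C_n(\kappa)}\mathbb E\,\mathrm{Regret}_n(\hat y)\ge\frac{\sin\vartheta+\kappa(1+\cos\vartheta)}2=\frac{\kappa+\sqrt{1+\kappa^2}}2.\qquad∎$$
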